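# Two Dimensions and One Head: A Fixed Transformer with Coupled Positions Adds Integers of Every Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho et al. (2024) proved that a 1-layer 2-head Transformer with position coupling and embedding dimension $d\ge 21$ can add integers of up to $2^{\lfloor (d-17)/2\rfloor}-2$ digits. We keep their architecture, input format and position IDs, and remove the limit on length. A single Transformer with **one layer, one head and embedding dimension two** adds integers of **every** length. Dimension two is optimal. The embedding of position ID $p$ takes $O(\log p)$ bits, which is optimal up to a constant factor. When position embeddings may use only $\beta$ values per coordinate, we show that the longest solvable length is $\beta^{d-O(\log d)}$, again attained with one head. For binary embeddings this doubles the previous exponent. Finally, one head and dimension five suffice for scratchpad addition of any number of operands of any length.

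| 1-layer construction | Heads | Dimension | Position embedding | ReLU neurons | Operand length |
|---|---|---|---|---|---|
| Cho et al. (2024) | 2 | $2k+17$ | binary entries | 82 | $\le 2^k-2$ |
| **Theorem 3.1** | **1** | **2** | $O(\log p)$ bits | $O(1)$ | **any** |
| Theorem 3.2(a) | 1 | 4 | $(1,p,p^2,0)$ | 46 | any |
| Theorem 3.2(b) | 1 | $k+4\lceil\log_2k\rceil+8$ | binary entries | 46 | $\le 2^k-2$ |

## 1 Introduction

Transformers trained on short additions usually fail on long ones. *Position coupling* (Cho et al., 2024; McLeish et al., 2024) addresses this by giving one position ID to all digits of equal significance. To explain its success, Cho et al. (2024, Theorem 5.1) construct a 1-layer 2-head adder whose range is exponential in its embedding dimension.

That construction needs a wider model and larger weights as the operands grow, although the rule for adding a column never changes. Constant dimension is known to be possible with constant depth and logarithmic precision (Feng et al., 2024), and very small models have been built by hand for ten-digit operands (see Appendix A). These results leave a question open: *what is the smallest Transformer with coupled positions that adds at all lengths with one set of weights?*

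We determine its depth, number of heads and dimension. The difficulty is that in two dimensions the positions use up the whole plane, so no coordinate is left for the digits. We show that the digits can be recovered from the small disturbance they cause in the attention weights.

### 1.1 Summary of Contributions

- We construct a 1-layer 1-head Transformer of dimension 2 that is correct for all operand lengths and starting IDs (Theorem 3.1). Dimension 1 is impossible (Proposition 3.3).
- For position embeddings with $\beta$ values per coordinate, we determine the optimal exponent of the operand length (Theorem 3.2, Corollary 3.4). In the binary case our model has fewer heads, neurons and dimensions than that of Cho et al. (2024), at every length.
- We solve every local task with $r$ levels of coupled IDs using one head in dimension $r+3$ (Theorem 4.1). This covers multi-operand addition with a scratchpad.

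## 2 Preliminaries

### 2.1 Data Format and Coupled Position IDs

We use the format of Cho et al. (2024). The operands are padded to a common length $\ell\ge1$. The sum is padded to $\ell+1$ digits and reversed:

$$\mathtt{BOS}\;\;a_{\ell-1}\cdots a_0\;+\;b_{\ell-1}\cdots b_0\;=\;c_0\cdots c_\ell\;\;\mathtt{EOS}.$$

BOS and EOS are the same token. Given a starting ID $s\ge1$, the digits $a_i,b_i,c_i$ receive ID $s+\ell-i$. The symbols '+' and '=' receive ID $s+\ell+1$, and BOS receives ID $0$.

The carries $\gamma_i\in\{0,1\}$ satisfy $\gamma_0=0$, $c_\ell=\gamma_\ell$ and

$$a_i+b_i-c_i=10\gamma_{i+1}-\gamma_i. \tag{1}$$

As Cho et al. observe, $\{a_i,b_i\}$ and $c_i$ therefore determine $\gamma_{i+1}$.

A *step* is a correct prefix ending in '=' or in a digit of the sum. Its last token $c$ is the *current token*, and we write $q$ for its ID. Let $C_-,C_0,C_+$ be the multisets of non-BOS tokens in the prefix with IDs $q-1,q,q+1$, and let $n_-,n_0,n_+$ be their sizes. There are four kinds of steps.

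| Current token | $C_-$ | $C_0$ | $n_+$ | Next token |
|---|---|---|---|---|
| '=' | $\{a_0,b_0\}$ | $\{+,=\}$ | 0 | $(a_0+b_0)\bmod 10$ |
| $c_i$, $i\le\ell-2$ | $\{a_{i+1},b_{i+1}\}$ | $\{a_i,b_i,c_i\}$ | 2 or 3 | $(a_{i+1}+b_{i+1}+\gamma_{i+1})\bmod 10$ |
| $c_i$, $i=\ell-1$ | $\emptyset$ | $\{a_i,b_i,c_i\}$ | 2 or 3 | $\gamma_\ell$ |
| $c_\ell$ | $\emptyset$ | $\{c_\ell\}$ | 3 | EOS |

### 2.2 Architecture

The architecture is also that of Cho et al. (2024): exact softmax, residual connections and no normalization. A token $\sigma$ with ID $p$ is embedded as $E(\sigma)+P(p)\in\mathbb R^d$. On an embedded prefix $x_1,\dots,x_N$, a 1-layer $H$-head Transformer computes

$$y=x_N+\sum_{h=1}^H V_h\,\frac{\sum_{j\le N}\exp(x_j^\top A_hx_N)\,x_j}{\sum_{j\le N}\exp(x_j^\top A_hx_N)},$$

$$\text{logits}=W_{\rm out}\big(y+W_2\,\phi(W_1y+\mathbf b_1)+\mathbf b_2\big).$$

Here $\phi$ is the ReLU, $A_h$ is the key–query product, and $V_h$ is the output–value product.

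The model *solves* an instance if the correct token has the strictly largest logit at every step. Greedy decoding then produces the whole response, including EOS. The *margin* is the gap to the second largest logit.

## 3 Theoretical Analyses on 1-layer 1-head Transformers

### 3.1 Two Dimensions Suffice for Additions of Every Length

**Theorem 3.1.** *There is a 1-layer 1-head Transformer with embedding dimension $d=2$ that solves the addition task for every length $\ell\ge1$ and every starting ID $s\ge1$. Its weights are fixed rational numbers, and it has fewer than $40{,}000$ ReLU neurons. The entries of $P(p)$ are dyadic rationals with $O(\log(p+2))$ bits, and the margin is $\Omega((s+\ell)^{-6})$.*

The proof is in Appendix B. The position embeddings come from one recurrence that does not depend on $\ell$ or $s$. Truncating them at any maximum ID gives a finite model, with no change to the other parameters.

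Here is the idea. We place the positions $P(p)=(u_p,v_p)$ on a convex curve resembling $v=u^{-1/2}$, and let each token shift its position horizontally. The horizontal gaps $\Delta_p$ tend to infinity. We choose the points so that the neighbors of ID $q$ receive attention of order $1/\Delta_q$. Their small weights and large distances then cancel, and after the residual connection the first coordinate has three scales:

1. A term of order $1$ describes $C_0$, and hence the carry.
2. A term of order $v_q$ describes $C_-$, which holds the next two digits.
3. A term of order $v_q-v_{q+1}$ separates the two cases that the first two terms can confuse, namely all zeros and all nines.

The second coordinate retains $v_q$. By the homogeneity of the ReLU, a fixed feed-forward layer can use it to decode at every $q$.

### 3.2 Constant Margin and Position Embeddings with Bounded Entries

The model above has a margin that shrinks with length, and its position embeddings are unbounded. The next theorem removes the first feature in dimension four, and both features in logarithmic dimension.

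**Theorem 3.2.** *Each of the following is achieved by a 1-layer 1-head Transformer with 46 ReLU neurons and margin at least a positive absolute constant.*

*(a) With $d=4$ and $P(p)=(1,p,p^2,0)$ for $p\ge1$, it solves addition for all $\ell$ and $s$.*

*(b) Let $\beta\ge2$ and $k\ge1$ be integers. With $d=k+4\lceil\log_2k\rceil+8$ and $P(p)\in\{0,\dots,\beta-1\}^d$, it solves every instance whose IDs are at most $\beta^k$. Thus it handles operands of up to $\beta^k-2$ digits. Its weights are bounded by a polynomial in $k$ and $\beta$.*

We prove this in Appendix C. For $\beta=2$, an invertible linear change of coordinates turns the bits into the signs used by Cho et al. (2024). Our dimension is below their $2k+17$ for every $k$, and asymptotically half of it.

### 3.3 The Dimension and the Exponent Are Optimal

**Proposition 3.3.** *Suppose a 1-layer Transformer, with any number of heads and neurons, solves all additions of length $\ell$ at some starting ID $s$. Then $d\ge2$, and $P(s+1),\dots,P(s+\ell)$ are pairwise distinct.*

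The short proof is in Appendix D. In particular, one of these $\ell$ embeddings needs $\Omega(\log\ell)$ bits, which matches Theorem 3.1. Together with Theorem 3.2(b), padded with zero coordinates, it also gives the following.

**Corollary 3.4.** *Let $\ell^*(d,\beta)$ be the longest operand length solvable by a 1-layer Transformer with position embeddings in $\{0,\dots,\beta-1\}^d$. Then*

$$\beta^{\,d-4\lceil\log_2d\rceil-8}-2\;\le\;\ell^*(d,\beta)\;\le\;\beta^d,$$

*and one head attains the lower bound.*

## 4 Beyond Two-operand Addition

With $r$ levels of coupling, each token after the initial BOS has an ID in $\mathbb Z_{\ge1}^r$. Its position embedding is a sum of $r$ embeddings, one per level. BOS has ID $0$ at every level and occurs only once in each prefix.

Call a task over a finite vocabulary *local* if there are constants $\nu$ and $R$ such that the following hold at every step:

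- At most $\nu$ tokens share an ID.
- The next token is a fixed function of the current token and the multisets of non-BOS tokens at the IDs $q+j$, $\|j\|_\infty\le R$, where $q$ is the current ID.

**Theorem 4.1.** *Every local task with $r$ levels of IDs is solved, on all of its instances, by one 1-layer 1-head Transformer of dimension $r+3$. In particular, $d=5$ suffices for scratchpad addition of any number of operands of any length.*

Appendix E gives the proof and specifies the format. For $m$ operands of $n$ digits, the construction of Cho et al. (2025, Theorem 4.1) uses four heads and dimension $O(\log(m+1)+\log(n+1))$.

## 5 Conclusion

With coupled positions, addition at all lengths needs only one layer, one head and two dimensions. If each position coordinate is restricted to $\beta$ values, the least dimension for length $\ell$ is $(1+o(1))\log_\beta\ell$.

**Limitations & Future Directions.** Our results concern expressivity, and we make no claim that training finds these weights. The constants in Theorem 3.1 are very large and have not been optimized. The bound $d\ge2$ uses the fact that the readout in this architecture has no bias. We do not know whether one head in dimension two can keep a constant margin at all lengths.

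## A Omitted Backgrounds

### A.1 Related Works

**Constructions for Addition.** The closest results are those of Cho et al. (2024, 2025), compared above. Feng et al. (2024) prove that, at logarithmic precision, a Transformer of constant depth and dimension adds $n$-digit integers. Their format needs no reversal or coupling, but their theorem does not minimize depth, heads or dimension.

**Hand-built Adders.** Litzenberger and the contributors to AdderBoard minimize the number of parameters for ten-digit addition. As we recall them, some entries reach one layer, one head and two dimensions, using rotary embeddings and normalization. They target a fixed length, whereas Theorem 3.1 covers all lengths and uses neither component.

**Borrowed Ideas.** We take identity (1) from Cho et al. (2024), along with the use of BOS as an attention sink and the linear statistic $g$ in Appendix C. Quadratic position scores are standard (Cordonnier et al., 2020). Yang et al. (2024) use unbounded position embeddings to make weights independent of length. Gray codes appear as position embeddings in Lv et al. (2025). Packing a context into one scalar goes back to Yun et al. (2020), and Kajitsuka and Sato (2024) do it with one softmax head.

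### A.2 Common Components

For an interval $I=(x_0,x_1)$, define the *tent*

$$\Lambda_I(x)=\phi(x-x_0)-2\phi\big(x-\tfrac{x_0+x_1}2\big)+\phi(x-x_1).$$

It equals the distance from $x$ to $\mathbb R\setminus I$. Two neurons can *erase* a coordinate of the residual stream, since $x+\phi(-x)-\phi(x)=0$.

Fix distinct rational unit vectors $w_\sigma\in\mathbb R^2$, one for each token. All our readouts take inner products of two designated coordinates with these vectors. If those coordinates hold $\lambda w_\tau$ with $\lambda>0$, the output is $\tau$ and the margin is $\Omega(\lambda)$.

## B Formal Construction of the Two-dimensional Addition Transformer

**Organization of the Proof.** This appendix proves Theorem 3.1. We construct the embeddings in B.2 and compute the output of the head in B.3. In B.4 we show that this output determines the next token and build the feed-forward layer. We finish with the readout in B.5.

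### B.1 Notation

Put $\kappa=5^{-11}$, and let $U$ be a sufficiently large power of $4$. In B.2–B.4, the notation $O(\cdot)$ hides absolute constants. The notations $o(\cdot)$ and $\sim$ refer to $U\to\infty$, **uniformly over all indices, instances and steps**. A single value of $U$ therefore works throughout.

For a sequence $(u_p,v_p)_{p\ge-1}$, write $\Delta_p=u_{p+1}-u_p$, $\omega_p=v_p-v_{p+1}$, and

$$G(p,q)=v_q(u_p-u_q)+2u_q(v_p-v_q).$$

Direct substitution gives

$$G(p+1,p)=v_p\Delta_p-2u_p\omega_p,\qquad G(p+1,p)+G(p,p+1)=3\omega_p\Delta_p. \tag{2}$$

### B.2 Encoding Function

**Lemma B.1.** *There is a sequence of positive pairs $(u_p,v_p)_{p\ge-1}$, with $u_{-1}=U$ and $\Delta_p,\omega_p>0$, such that:*

1. *$G(p+1,p)=\ln(\Delta_p/\kappa)+O(1/u_p)$ and $G(p,p+1)=\ln\Delta_p+O(1/u_p)$.*
2. *$u_p^{2/3}\le\Delta_p\le u_p^{6/7}$ and $\Delta_{p+1}\sim\Delta_p$.*
3. *$1/\Delta_p=o(\omega_p)$, $\ \omega_p=o(v_p)$ and $v_p=o(1)$.*
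4. *$u_p\le(U^{1/7}+p+1)^7$, and $u_p,v_p$ are dyadic rationals with $O(\log u_p)$ bits.*

*Proof.* Start from $(U,U^{-1/2})$. We maintain the invariant

$$u\ge U,\qquad u^{-2/3}\le v\le u^{-1/3}. \tag{3}$$

Given $(u,v)=(u_p,v_p)$, we look for a solution of

$$\omega=\frac{\ln(\Delta^2/\kappa)}{3\Delta},\qquad v\Delta-2u\omega=\ln(\Delta/\kappa). \tag{4}$$

By (2), a solution satisfies item 1 with no error.

Let $\rho=u/v\in[u^{4/3},u^{5/3}]$. Try $\Delta=\lambda\sqrt{\rho\ln\rho}$ with $\lambda\in[\frac12,1]$, and define $\omega$ by the first equation. We have $\ln(\Delta^2/\kappa)\sim\ln\rho$ and $uv\ge u^{1/3}$. Hence, uniformly in $\lambda$,

$$\frac{v\Delta-2u\omega-\ln(\Delta/\kappa)}{\sqrt{uv\ln\rho}}=\lambda-\frac2{3\lambda}+o(1).$$

The left side is continuous in $\lambda$, negative at $\frac12$ and positive at $1$. So (4) has a solution, and it satisfies $\Delta\sim\sqrt{\frac23\rho\ln\rho}$. In particular $u^{2/3}=o(\Delta)$ and $\Delta=o(u^{6/7})$. Since $\ln(\Delta/\kappa)=o(v\Delta)$, the equations (4) also give

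$$\omega\Delta\to\infty,\qquad \omega/v\sim\tfrac12\,\Delta/u=o(1). \tag{5}$$

Obtain $\Delta_p$ and $\omega_p$ by rounding $\Delta$ and $\omega$ to multiples of $2^{-\lceil2\log_2u\rceil}$. Each moves by at most $u^{-2}$, so item 1 follows from (2). As $\omega\ge1/u$, the asymptotic relations above survive the rounding. This proves item 3 and the bounds in item 2.

By (5), passing to $(u_{p+1},v_{p+1})$ changes $\ln v$ by $-(\frac12+o(1))$ times the change in $\ln u$. This preserves (3). Also $u_{p+1}/v_{p+1}\sim u_p/v_p$, which gives $\Delta_{p+1}\sim\Delta_p$.

Finally, concavity and $\Delta_p\le u_p^{6/7}$ give $u_{p+1}^{1/7}\le u_p^{1/7}+\frac17$. The rounding grids are nested, so $u_{p+1}$ and $v_{p+1}$ have denominators at most $2u_p^2$. This proves item 4. ∎

**Position Embedding.** Set $P(p)=(u_p,v_p)$ for $p\ge1$, and $P(0)=(u_{-1},v_{-1})$. Thus BOS sits at index $-1$ of the sequence, at distance at least two from every current ID.

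**Token Embedding.** Set $E(\sigma)=(\theta_\sigma,0)$, where $\theta_\sigma=5^\sigma-2$ for digits and $\theta_\sigma=0$ for the other tokens. The smallest code is $\theta_0=-1$, and the largest is $\theta_9$.

### B.3 Transformer Block: Causal Attention Layer

The head has matrices

$$A=-\begin{pmatrix}0&1\\2&0\end{pmatrix},\qquad V=\begin{pmatrix}-1&0\\0&0\end{pmatrix}.$$

Fix a step with current token $c$ and ID $q$. Abbreviate $v=v_q$, $\Delta=\Delta_q$ and $f_\sigma=\theta_\sigma-\theta_c$.

A token $\sigma$ at index $p$ has score $-(u_p+\theta_\sigma)v_q-2v_p(u_q+\theta_c)$. Relative to the current token, its attention weight is

$$\exp\big(-G(p,q)-vf_\sigma-2\theta_c(v_p-v_q)\big). \tag{6}$$

After the residual connection we have $y=(-z,v)$, where $z$ is the average of $u_p-u_q+f_\sigma$ under these weights. We first bound the effect of distant indices, independently of the sequence length.

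**Lemma B.2.** *For $q\ge1$,*

$$\sum_{p\ge-1,\ |p-q|\ge2}|u_p-u_q|\,e^{-G(p,q)}=O(1/\Delta).$$

*Proof.* Let $\Gamma_q$ be the piecewise linear function through the points $(u_p,G(p,q))$. Its slope on $[u_p,u_{p+1}]$ is $v_q-2u_q\mu_p$, where $\mu_p=\omega_p/\Delta_p$.

For any $r\ge0$, Lemma B.1 shows that the slopes of $\Gamma_r$ to the left and right of $u_r$ are $\mp(1+o(1))\ln\Delta_r/\Delta_r$. Subtracting them gives

$$2u_r(\mu_{r-1}-\mu_r)\sim2\ln\Delta_r/\Delta_r>0.$$

So $\mu_p$ is decreasing, and every $\Gamma_q$ is convex.

Write $L=\ln\Delta$. Since $u_{q\pm1}\sim u_q$ and $\Delta_{q\pm1}\sim\Delta$, the same formula shows that the slope of $\Gamma_q$ jumps by $(2+o(1))L/\Delta$ at $u_{q\pm1}$. The four slopes between $u_{q-2}$ and $u_{q+2}$ are therefore asymptotic to $-3,-1,1,3$ times $L/\Delta$. It follows that

$$G(q\pm2,q)\sim4L,\qquad |u_{q\pm2}-u_q|\sim2\Delta.$$

Put $h_p=|u_p-u_q|/\Delta$. For $|p-q|\ge2$ we have $h_p\ge1.9$. Convexity and $G(q,q)=0$ give $G(p,q)\ge1.9Lh_p$.

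The numbers $u_p$ are at least $1$ apart, so at most $2(\Delta+1)$ indices have $h_p\in[j+1.9,\,j+2.9)$. The sum is thus at most

$$\sum_{j\ge0}2(\Delta+1)\cdot(j+2.9)\Delta\cdot\Delta^{-1.9(j+1.9)}=O(\Delta^{2-3.61}).\qquad∎$$

Each index holds at most three tokens, and the last two terms in the exponent of (6) are $O(1)$. By Lemma B.2, the tokens outside $C_-,C_0,C_+$, including BOS, contribute $O(1/\Delta)$ to both the numerator and the denominator of $z$.

For the adjacent indices, Lemma B.1 gives

$$e^{-G(q+1,q)}=\frac{\kappa+O(1/\Delta)}{\Delta_q},\qquad e^{-G(q-1,q)}=\frac{1+O(1/\Delta)}{\Delta_{q-1}}.$$

Their tokens contribute $O(1/\Delta)$ to the denominator. In the numerator their weights are multiplied by $\Delta_q+f_\sigma$ and $-\Delta_{q-1}+f_\sigma$, respectively. Writing $Z_*=\sum_{\sigma\in C_*}e^{-vf_\sigma}$ for $*\in\{-,0,+\}$, and noting that $Z_0\ge1$, we obtain

$$z=\frac{\sum_{\sigma\in C_0}f_\sigma e^{-vf_\sigma}+\kappa\,e^{2\theta_c\omega_q}Z_+-e^{-2\theta_c\omega_{q-1}}Z_-}{Z_0}+O(1/\Delta). \tag{7}$$

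Define

$$R_*=\sum_{\sigma\in C_*}f_\sigma,\qquad S_0=\sum_{\sigma\in C_0}f_\sigma^2,\qquad B=\frac{R_0-n_-+\kappa n_+}{n_0}.$$

These quantities range over finite sets that do not depend on $U$. By Lemma B.1, the numbers $\omega_q$, $\omega_{q-1}$ and $1/\Delta$ are all $o(v)$. So the numerator in (7) is $n_0B+v(R_--S_0-\kappa R_+)+o(v)$, and $Z_0=n_0-vR_0+o(v)$. Hence $z=B+O(v)$, and

$$t:=\frac{n_0(z-B)}v+S_0-BR_0=R_--\kappa R_++o(1). \tag{8}$$

Since $|\kappa R_+|\le3\cdot5^9\kappa=3/25$, for large $U$ we have

$$|t-R_-|\le\tfrac14. \tag{9}$$

### B.4 Transformer Block: Token-wise Feed-forward Layer

Call $(B,R_-)$ the *signature* of the step, and note that $R_-$ is an integer. Call the step *flat* if $n_0=3$ and $R_0=R_-=0$.

**Lemma B.3.** *The number $B$ determines $n_-,n_0,n_+,R_0$ and $S_0$. In particular, the signature determines whether the step is flat. If the step is not flat, the signature determines the next token.*

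*Proof.* Base-5 expansions with coefficients in $\{-2,\dots,2\}$ are unique. This yields the following fact about digits $a,b,c$.

> (∗) The integer $5^a+5^b-2\cdot5^c$ is zero exactly when $a=b=c$. Otherwise it determines $c$, the only place with a negative coefficient, and then the multiset $\{a,b\}$.

Write $B=(R_0-n_-)/n_0+\kappa n_+/n_0$. The first term is $-1$ at '=' and $0$ at $c_\ell$. At all other steps $n_0=3$, so the first term always lies in $\frac13\mathbb Z$. The second term lies in $[0,\frac13)$. Thus $B$ determines both terms.

The ratio $n_+/n_0$ is $0$ at '=', is $3$ at $c_\ell$, and is $\frac23$ or $1$ otherwise. In the first two cases the sizes are known and $R_0=S_0=0$. In the remaining cases $n_0=3$, and $R_0=5^{a_i}+5^{b_i}-2\cdot5^{c_i}$ is divisible by $4$, while $n_-\in\{0,2\}$. So $R_0-n_-$ determines $R_0$ and $n_-$. By (∗), $R_0$ determines $S_0$.

We turn to the next token. At $c_\ell$ it is EOS. At '=' the integer $R_-=5^{a_0}+5^{b_0}-4$ determines $\{a_0,b_0\}$. For a non-flat step with $n_0=3$ there are two cases.

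- If $R_0\ne0$, then (∗) gives $c_i$ and $\{a_i,b_i\}$. The integer $R_-+n_-5^{c_i}=\sum_{\sigma\in C_-}5^\sigma$ then gives $C_-$.
- If $R_0=0$ and $R_-\ne0$, then $n_-=2$. Applying (∗) to $R_-$ gives $c_i$ and $C_-$, and $R_0=0$ gives $a_i=b_i=c_i$.

In both cases (1) gives the carry, and hence the next token. ∎

**Lemma B.4.** *At a flat step, one of the following holds.*

- *$c=0$, the next token is $0$, and $vt\le-\kappa\omega_q$.*
- *$c=9$, the next token is $9$ if $n_-=2$ and $1$ if $n_-=0$, and $vt\ge\kappa\omega_q$.*

*Proof.* By (∗), every token in $C_0$ and $C_-$ equals $c$. Equation (1) becomes $c=10\gamma_{i+1}-\gamma_i$. So either $c=0$ and $\gamma_{i+1}=0$, or $c=9$ and $\gamma_{i+1}=1$. This identifies the next token.

At a flat step $Z_0=3$, $Z_-=n_-$ and $R_0=S_0=0$. Equation (7) therefore gives

$$vt=3(z-B)=\kappa\big(e^{2\theta_c\omega_q}Z_+-n_+\big)+n_-\big(1-e^{-2\theta_c\omega_{q-1}}\big)+O(1/\Delta),$$

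where $n_+\ge2$.

If $c=0$, then $\theta_c=-1$ and every $f_\sigma\ge0$, so $Z_+\le n_+$. The first term is at most $-(4-o(1))\kappa\omega_q$, and the second is nonpositive.

If $c=9$, then $\theta_c\ge1$ and every $f_\sigma\le0$, so $Z_+\ge n_+$. The first term is at least $4\kappa\omega_q$, and the second is nonnegative.

In both cases the claim follows because $1/\Delta=o(\omega_q)$. ∎

**Construction.** For each attainable value of $B$, let

$$t_B(z,v)=n_0(z-B)/v+S_0-BR_0.$$

This is well defined by Lemma B.3. To each attainable signature we attach *rules* $(B,I,\tau)$, where $I$ is an interval and $\tau$ is a token.

- A non-flat signature gets one rule. Its interval is $(R_--\frac12,R_-+\frac12)$, and its token is given by Lemma B.3.
- A flat signature gets two rules. Their intervals are $(-\frac12,0)$ and $(0,\frac12)$, and their tokens are those of Lemma B.4 for $c=0$ and $c=9$.

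Rules with the same $B$ have disjoint intervals. The feed-forward layer erases both coordinates and writes

$$\sum_{(B,I,\tau)}v\,\Lambda_I\big(t_B(z,v)\big)\,w_\tau. \tag{10}$$

Since $v>0$, we have $v\,\phi(t_B-x)=\phi(vt_B-xv)$ for every constant $x$. The argument on the right is affine in $y=(-z,v)$, with rational coefficients. Each summand therefore costs three ReLU neurons.

To count the rules, note that there are $55$ multisets of two digits and $110$ possibilities for $(\{a_i,b_i\},c_i)$. Going through the four kinds of steps, we get at most

$$55+2\cdot110\cdot55+2\cdot110+2=12{,}377$$

rules. The layer has at most $3\cdot12{,}377+4<40{,}000$ neurons.

### B.5 Decoding Function

Consider a step with signature $(B,R_-)$. Each of the finitely many values $B'\ne B$ has $|t_{B'}(z,v)|\to\infty$ uniformly as $U\to\infty$, because $z=B+O(v)$ and $v=o(1)$. For large $U$, all rules for such $B'$ contribute zero to (10).

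By (9) and Lemma B.4, exactly one rule for $B$ contributes, and it carries the correct token $\tau$. Its coefficient is at least $v/4$ at a non-flat step. At a flat step it equals $v|t|\ge\kappa\omega_q$.

By Lemma B.1, the block thus outputs $\lambda w_\tau$ with

$$\lambda\ge1/\Delta_q\ge(U^{1/7}+q+1)^{-6}.$$

Now fix $U$. Since $q\le s+\ell+1$, the readout of Appendix A.2 returns $\tau$ with margin $\Omega((s+\ell)^{-6})$. The bound on bits is item 4 of Lemma B.1. This completes the proof of Theorem 3.1. ∎

## C Formal Constructions with Constant Margin

We first reduce Theorem 3.2 to a condition on attention scores, and then verify that condition for each embedding. Put $\epsilon=10^{-3}$.

### C.1 One Head Reads Two Columns

**Lemma C.1.** *Let $\mathcal P$ be $\{1,\dots,n\}$ or $\mathbb Z_{\ge1}$. For $p\in\mathcal P$, let $\pi_p\in\mathbb R^{d-1}$ have first coordinate $1$. Suppose that $S(p,q)$ is a bilinear form in $(\pi_p,\pi_q)$ and that, for all $q\in\mathcal P$,*

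$$e^{S(q,q)}=\epsilon/10,\qquad e^{S(q-1,q)}=\epsilon\ \ (\text{if }q\ge2),\qquad\sum_{p\in\mathcal P\setminus\{q-1,q\}}e^{S(p,q)}\le\epsilon^2.$$

*Then a 1-layer 1-head Transformer with $P(0)=0$, $P(p)=(\pi_p,0)$ and 46 neurons solves every instance whose positive IDs lie in $\mathcal P$. Its margin is at least a positive absolute constant.*

*Proof.* Call the first coordinate ONE and the last coordinate NUM. The token embedding stores the value of a digit in NUM and is zero otherwise. The head uses the scores $S$. BOS is the zero vector, so its unnormalized weight is $1$. The softmax denominator lies in $[1,\,1+2.3\epsilon+3\epsilon^2]$.

Let $\epsilon X$ and $\epsilon Y$ be the attention averages of NUM and ONE. Let $\Sigma_-$ and $\Sigma_0$ be the digit sums of $C_-$ and $C_0$, so that $\Sigma_-+\Sigma_0/10\le20.7$. Other IDs add at most $27\epsilon$ to $X$ and $3\epsilon$ to $Y$. Therefore

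$$|X-\Sigma_--\Sigma_0/10|<0.05,\qquad|Y-n_--n_0/10|<0.01.$$

Let the head add $-5X$ to NUM and $Y$ to ONE. After the residual connection these coordinates hold $-5g$ and $1+Y$, where $g=X-c/5$ and '=' counts as $0$.

At the step $c_i$ with $i<\ell$, identity (1) gives

$$\Sigma_0/10-c_i/5=\gamma_{i+1}-\gamma_i/10.$$

At '=' we have $\Sigma_0=c=0$. So at every step but the last, $g$ is within $0.15$ of an integer $j\in\{0,\dots,19\}$, the next token is $j\bmod10$, and $Y\ge0.29$. At the last step $Y\le0.11$.

The feed-forward layer erases ONE and NUM and writes into them

$$\sum_{j=0}^{19}\Lambda_{(j-1/2,\,j+1/2)}(g)\,w_{j\bmod10}+K\,\phi(0.2-Y)\,w_{\mathtt{EOS}}.$$

Before the last step, this is the correct vector multiplied by at least $0.35$. At the last step, the sum over $j$ has norm at most $\frac12$, so a large absolute constant $K$ makes EOS win by a constant margin. The tents share $41$ neurons, giving $41+1+4=46$ in total. ∎

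### C.2 Proof of Theorem 3.2(a)

Take $\pi_p=(1,p,p^2)$. With $j=p-q$, set

$$S(p,q)=\ln\epsilon-(j+1)\ln10-6j(j+1).$$

This is bilinear in $(\pi_p,\pi_q)$ and has the required values at $j=0$ and $j=-1$. The other values of $j$ have total weight at most $2\epsilon\sum_{i\ge1}(10e^{-12})^i<\epsilon^2$. Lemma C.1 applies. ∎

### C.3 Proof of Theorem 3.2(b)

**Position Embedding.** Let $\mathbf g_1=0,\mathbf g_2,\dots,\mathbf g_{\beta^k}$ be the reflected Gray code. It lists $\{0,\dots,\beta-1\}^k$ so that consecutive vectors differ by a signed standard basis vector. As a convention, put $\mathbf g_0=-\mathbf e_1$, which lies outside the grid.

Let $m=\lceil\log_2k\rceil+1$. Choose distinct $\xi_1,\dots,\xi_k\in\{\pm1\}^m$ with first entry $+1$. Then $|\langle\xi_i,\xi_j\rangle|\le m-2$ for $i\ne j$. If $\mathbf g_{q-1}=\mathbf g_q+\delta\mathbf e_i$ with $\delta=\pm1$, define

$$\zeta_q=\delta\xi_i,\qquad r_q=\sum_{j=1}^k(\mathbf g_q)_j\langle\xi_j,\zeta_q\rangle.$$

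The vector $\pi_p$ consists of the following blocks.

| Content | Coordinates |
|---|---|
| $1$ and $p\bmod2$ | $2$ |
| $\mathbf g_p$ | $k$ |
| $\zeta_p$, stored as bits | $m$ |
| $\lVert\mathbf g_p\rVert^2$ in base $\beta$ | $m+1$ |
| $r_p+km(\beta-1)$ in base $\beta$ | $2m$ |

The last two integers are nonnegative. They fit because $k,m\le2^{m-1}$, which gives $k(\beta-1)^2<\beta^{m+1}$ and $2km(\beta-1)<\beta^{2m}$. Including NUM, the dimension is $k+4m+4$, as claimed. Each of $(-1)^p$, $\mathbf g_p$, $\zeta_p$, $\|\mathbf g_p\|^2$ and $r_p$ is a linear function of $\pi_p$.

**Attention Scores.** With $x=\mathbf g_p-\mathbf g_q$, let

$$F(p,q)=\sum_{j=1}^k\big(mx_j^2-x_j\langle\xi_j,\zeta_q\rangle\big).$$

Expanding gives

$$F(p,q)=m\|\mathbf g_p\|^2-2m\langle\mathbf g_p,\mathbf g_q\rangle+m\|\mathbf g_q\|^2-\sum_j(\mathbf g_p)_j\langle\xi_j,\zeta_q\rangle+r_q.$$

This is bilinear in $(\pi_p,\pi_q)$, because both vectors have a constant coordinate.

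In the definition of $F$, the summand $j=i$ is $mx_i(x_i-\delta)$. It vanishes for $x_i\in\{0,\delta\}$ and is at least $2$ for every other integer. A summand $j\ne i$ vanishes for $x_j=0$, and otherwise is at least $mx_j^2-(m-2)|x_j|\ge2$. Hence $F(p,q)=0$ for $p\in\{q-1,q\}$, and $F(p,q)\ge2$ for all other $p$.

Now set

$$S(p,q)=\ln\epsilon-\frac{1+(-1)^p(-1)^q}2\ln10-\frac12\ln\!\big(\beta^k/\epsilon\big)F(p,q).$$

The values at $p=q$ and $p=q-1$ are as required. Each other ID has weight at most $\epsilon^2/\beta^k$, so Lemma C.1 applies.

Finally, we give coefficient zero to leading base-$\beta$ digits that always vanish. The remaining place values are at most $2km\beta^2$, so all weights are polynomially bounded. ∎

## D Proof of Proposition 3.3

If $d=1$, the logit vector is a scalar multiple of the fixed vector $W_{\rm out}$. At most two tokens can then ever be its strict maximizer. But $c_0$ takes all ten digit values, so $d\ge2$.

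For the second claim we adapt the permutation argument that Cho et al. (2024) use for models without positions. By Section 2.2, the prediction depends only on the last embedded vector and the multiset of all embedded vectors.

Suppose that $P(s+\ell-i)=P(s+\ell-j)$ with $0\le i<j<\ell$. Consider two instances with second operand $0$. In one, all digits of the first operand are $1$ except $a_j=2$. In the other, all are $1$ except $a_i=2$.

The two correct prefixes ending just before $c_i$ have the same multiset of embedded vectors and the same last vector. Yet $c_i$ is $1$ in the first instance and $2$ in the second, a contradiction. ∎

## E Formal Construction for Local Tasks

This appendix proves Theorem 4.1.

**Encoding Function.** Embed the ID $p\in\mathbb Z^r_{\ge1}$ as $(1,p,\|p\|^2,0)\in\mathbb R^{r+3}$. This is the sum over levels $i$ of $(1/r,\,p_i\mathbf e_i,\,p_i^2,\,0)$. Embed BOS as the zero vector.

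Give the other tokens distinct powers $\theta_\sigma$ of $\nu+1$ in the last coordinate. The sum of the codes at an ID then determines the multiset of tokens there.

**Causal Attention Layer.** Choose $\alpha\in\mathbb R^r$ with $1,\alpha_1,\dots,\alpha_r$ linearly independent over $\mathbb Q$. The function $\psi(j)=\|j\|^2+\langle\alpha,j\rangle$ is injective on $\mathbb Z^r$ and tends to infinity. List $\mathbb Z^r$ as $j_1,j_2,\dots$ in increasing order of $\psi$. Choose $J$ so that the first $J$ offsets include all those with $\|j\|_\infty\le R$.

Put $\lambda_i=\psi(j_i)+K$, with $K$ large enough that $2\lambda_1\ge\lambda_{J+1}$. In particular $\lambda_1>0$. For a small $\eta\in(0,\frac12]$, use the score $(\psi(p-q)+K)\ln\eta$. It is bilinear in the position embeddings, and BOS gets score $0$.

Let $N_i\le\nu$ be the number of non-BOS tokens at ID $q+j_i$, and let $T_i$ be the sum of their codes. The head adds its average of the last coordinate to that coordinate, which becomes

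$$\theta_c+\frac{\sum_iT_i\eta^{\lambda_i}}{1+\sum_iN_i\eta^{\lambda_i}}=\theta_c+\sum_{i\le J}T_i\eta^{\lambda_i}+O(\eta^{\lambda_{J+1}}).$$

The error is uniform over all steps. Indeed, $T_i$ and $N_i$ are bounded, $\sum_i2^{-\lambda_i}$ converges, and $2\lambda_1\ge\lambda_{J+1}$.

**Feed-forward Layer and Decoding.** There are finitely many integer tuples $(\theta_c,T_1,\dots,T_J)$. For small $\eta$, the main terms of two distinct tuples differ by at least $\frac12\eta^{\lambda_J}$, since the first differing entry dominates.

The tuples can therefore be assigned disjoint open intervals containing their outputs. By locality, each tuple determines the next token $\tau$. The feed-forward layer erases two coordinates and writes into them one tent per interval, multiplied by $w_\tau$. The readout of Appendix A.2 then returns $\tau$.

**Multi-operand Addition.** We use the scratchpad of Cho et al. (2025). The response to $A_1+\dots+A_m=$ is $S_0\to S_1\to\dots\to S_m$. Here $S_j=A_1+\dots+A_j$ is written in reverse, and $S_0=0$. All numbers are padded to a length $n$ in which $S_m$ fits.

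We assign two levels of IDs as follows, up to an arbitrary positive offset in each level. For $1\le i\le n$, the $i$-th least significant digits of $A_j$ and $S_{j-1}$ get ID $(i,j)$. The '+' after $A_j$ and the separator before $S_{j-1}$ get ID $(0,j)$. At most two tokens share an ID.

Let the current ID be $(i,j)$. We have $j=1$ exactly when $(i,j-1)$ is empty. We have $i=n$ exactly when $(i+1,j-1)$ and $(i+1,j)$ are both empty. The next token is then determined as follows.

- If $i=n$, it is '$\to$' when $(i,j)$ holds two tokens, and EOS otherwise.
- If $i<n$ and $j=1$, it is $0$.
- Otherwise it is the sum, modulo 10, of the two digits at $(i+1,j-1)$ and the carry. The carry is $0$ if the current token is a separator. If not, identity (1) recovers it from the current token and the digits at $(i,j-1)$.

The task is therefore local with $r=2$, $R=1$ and $\nu=2$, and dimension $5$ suffices. ∎
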